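# A Dimension-Free Decoupling of Infinite-Horizon Mean-Field Linear-Quadratic Zero-Sum Stochastic Differential Games with an Attenuation Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested iteration for mean-field linear-quadratic zero-sum games solves a chain of sign-definite coupled Riccati equations, each built from the previous one. We ask whether a chain is necessary. Suppose that the weights satisfy the sign conditions used by that iteration, that its first subproblem is solvable, and that the optimal attenuation level $g$ is at most $\gamma<1$. We prove that the stabilizing solution is a linear combination of the solutions of $k$ mutually independent sign-definite subproblems, up to relative error $4e^{-2k\sqrt{1-\gamma^2}}$ in the semidefinite order. The coefficients depend only on $k$ and $\gamma$. Among fixed linear combinations from this family of subproblems, the worst-case error of our rule is optimal within a factor of two. We also construct an increasing sequence with relative error $g^{2k}$ that needs one Riccati subproblem and then only Lyapunov equations. For comparison, we show that for each fixed $\gamma$ the nested iteration can need a number of steps exponential in the dimension. All bounds refer to exact arithmetic.

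## 1 Introduction

Closed-loop saddle points of infinite-horizon linear-quadratic zero-sum stochastic differential games are described by stabilizing solutions of algebraic Riccati equations (AREs) with an indefinite quadratic term [1]. When the dynamics and the cost contain expectations, two coupled AREs appear [2].

The standard way to compute these solutions is to reduce them to sign-definite AREs. Lanzon, Feng, Anderson and Rotkowitz [3] introduced a nested iteration for deterministic games and proved global and locally quadratic convergence. It was extended to multiplicative noise in [4, 5, 6], and Wang [7] formulated it for the coupled mean-field equations. Related nested methods in discrete time have global rates whose constants depend on the system matrices [8, 9]. In all these schemes, a subproblem can be written down only after the preceding one has been solved.

We ask whether the subproblems of [7] have to be nested, and how many are needed if they are not. We place the game in a one-parameter family by rescaling the maximizer's weight. At parameter zero this gives the first subproblem of [7]. At negative parameters both players minimize, so the equations are sign-definite. We prove that the solution is a matrix Stieltjes function of the parameter, and we recover the game by extrapolation. Under assumption (H) of Section 2, the results are these.

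- **Independent subproblems.** For games with attenuation level at most $\gamma<1$, relative accuracy $\varepsilon$ is reached with $\lceil \ln(4/\varepsilon)/(2\sqrt{1-\gamma^2})\rceil$ independent subproblems, in every dimension. We determine the exact minimax error of linear rules built from this family (Theorem 3.5).
- **A monotone sequence from one subproblem.** An explicit linear recursion converges whenever a positive semidefinite stabilizing solution exists. Its rate is dimension-free, and it gives a necessary and sufficient condition for such a solution to exist (Theorem 3.4).
- **Comparison.** The nested iteration has no dimension-free bound, even without noise or mean-field terms (Theorem 3.8).

Several ingredients come from earlier work. Resolvent formulas for Riccati solutions are classical in the deterministic case [10] and appear in [11] for sign-definite stochastic equations. Convexity of the deterministic solution in the attenuation parameter is studied in [12]. The Hilbert-space treatment of mean-field games follows [13]. The Chebyshev and Gauss approximations are standard [14]. Exponential lower bounds for strategy iteration in finite games go back to Friedmann [15].

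Section 2 fixes the setting. Section 3 derives the structure of the family, proves the error bounds and makes the comparison. Section 4 gives examples.

## 2 Preliminary

### 2.1 Notation

- For a symmetric matrix $M$, we write $M[x]=\langle Mx,x\rangle$. The semidefinite order is $\preceq$, and $M^\dagger$ is the pseudoinverse.
- An approximation $P'$ of $P\succeq0$ has *relative error at most* $\varepsilon$ if $-\varepsilon P\preceq P-P'\preceq\varepsilon P$.
- $L^2$ is the space of progressively measurable processes with $\|\varphi\|^2=\mathbb E\int_0^\infty|\varphi|^2dt<\infty$.
- $T_k$ is the Chebyshev polynomial. For $0<\gamma<1$ and $\delta=\sqrt{1-\gamma^2}$, put
$$\Gamma_k=T_k(2\gamma^{-2}-1)\ge\tfrac12\Big(\frac{1+\delta}{1-\delta}\Big)^k\ge\tfrac12e^{2k\delta},\qquad \pi_k(t)=\frac{T_k(2\gamma^{-2}t-1)}{\Gamma_k}.$$
Thus $\pi_k(1)=1$, and $|\pi_k|\le1/\Gamma_k$ on $[0,\gamma^2]$.

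### 2.2 The mean-field game in an infinite horizon

Player 1 maximizes and Player 2 minimizes. Put $u=(u_1,u_2)$, $\tilde X=X-\mathbb EX$ and $\tilde u=u-\mathbb Eu$. With the hatted coefficients of [7], the state in $\mathbb R^n$ and the functional are
$$dX=(A\tilde X+\hat A\,\mathbb EX+B\tilde u+\hat B\,\mathbb Eu)\,dt+\sum_{l=1}^r(C_l\tilde X+\hat C_l\mathbb EX+D_l\tilde u+\hat D_l\mathbb Eu)\,dW_l,$$
$$J=\mathbb E\int_0^\infty\Big\{\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix}[(\tilde X,\tilde u)]+\begin{pmatrix}\hat Q&\hat S^\top\\\hat S&\hat R\end{pmatrix}[(\mathbb EX,\mathbb Eu)]\Big\}dt.$$
The coupled AREs are
$$\begin{aligned}
&PA+A^\top P+\textstyle\sum_lC_l^\top PC_l+Q-S(P)^\top R(P)^{-1}S(P)=0,\\
&\hat P\hat A+\hat A^\top\hat P+\textstyle\sum_l\hat C_l^\top P\hat C_l+\hat Q-\hat S(\hat P,P)^\top\hat R(P)^{-1}\hat S(\hat P,P)=0,
\end{aligned}\tag{1}$$
where
$$\begin{aligned}
R(P)&=R+\textstyle\sum_lD_l^\top PD_l,& S(P)&=B^\top P+\textstyle\sum_lD_l^\top PC_l+S,\\
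\hat R(P)&=\hat R+\textstyle\sum_l\hat D_l^\top P\hat D_l,& \hat S(\hat P,P)&=\hat B^\top\hat P+\textstyle\sum_l\hat D_l^\top P\hat C_l+\hat S.
\end{aligned}$$
For a matrix partitioned by players, write $R^\sharp=R_{11}-R_{12}R_{22}^{-1}R_{21}$. A solution of (1), with gains $K=-R(P)^{-1}S(P)$ and $\hat K=-\hat R(P)^{-1}\hat S(\hat P,P)$, is called *stabilizing* if:

- $R_{22}(P),\hat R_{22}(P)\succ0$ and $R^\sharp(P),\hat R^\sharp(P)\prec0$;
- the system $[A+BK,\{C_l+D_lK\}]$ is mean-square stable, and $\hat A+\hat B\hat K$ is Hurwitz.

To obtain a closed-loop saddle point, [7] imposes the stronger conditions $R_{11}(P),\hat R_{11}(P)\prec0$. These can be checked on the solution computed below.

Throughout, we assume the following.

**(H)** $R_{22}\succ0$, $R^\sharp\prec0$ and $Q-S^\top R^{-1}S\succeq0$, and the same holds for the hatted weights. The first subproblem of [7] has a positive semidefinite stabilizing solution.

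That subproblem is the minimizer's control problem when the maximizer uses the gains belonging to $P=\hat P=0$.

### 2.3 Some useful results

**Reduction to one equation.** Form a system of dimension $2n$ without mean-field terms. Its drift matrices and weights are $\operatorname{diag}(A,\hat A)$, $\operatorname{diag}(B,\hat B)$, and so on. It has $2r$ independent noises, with state coefficients
$$\begin{pmatrix}C_l&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&\hat C_l\\0&0\end{pmatrix},$$
and control coefficients formed in the same way from $D_l,\hat D_l$. Its ARE at $\operatorname{diag}(P,\hat P)$ is exactly (1). The second moments evolve triangularly, so the two notions of stability agree.

In this system, put
$$\check u=u+R^{-1}Sx,\qquad w=(-R^\sharp)^{1/2}\check u_1,\qquad v=R_{22}^{1/2}(\check u_2+R_{22}^{-1}R_{21}\check u_1).$$
This change of controls preserves the ARE, the sign conditions and the block structure. Reusing the letters for the new data, we obtain
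$$dX=(AX+B_1w+B_2v)\,dt+\sum_l(C_lX+D_{l1}w+D_{l2}v)\,dW_l,\qquad J=\|z\|^2-\|w\|^2,\tag{2}$$
where $Q\succeq0$ and $z=(Q^{1/2}X,v)$. From now on one matrix $P$ stands for the pair, unless hats are displayed.

**Cited facts.**

**(F1)** A linear SDE with constant coefficients is mean-square stable if and only if all its solutions lie in $L^2$. In that case its Lyapunov operator is invertible, and the state depends boundedly in $L^2$ on the initial value and on $L^2$ inputs in the drift and diffusion [1, 16].

**(F2)** Consider (2) without noise, and let $\mathcal G(P)=A^\top P+PA+Q+P(B_1B_1^\top-B_2B_2^\top)P$. Suppose that $A$ is Hurwitz and $\mathcal G(P)=0$ has a stabilizing solution $P\succeq0$. Then the nested iteration
$$P_0=0,\qquad P_{k+1}=P_k+Z_k,\qquad A_k^\top Z_k+Z_kA_k+\mathcal G(P_k)-Z_kB_2B_2^\top Z_k=0,\tag{3}$$
with $A_k=A+(B_1B_1^\top-B_2B_2^\top)P_k$, is well defined with stabilizing solutions $Z_k\succeq0$. Moreover, $\mathcal G(P_{k+1})=Z_kB_1B_1^\top Z_k$ and $P_k\to P$ [3].

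**(F3)** Let $A$ be Hurwitz and $(A,B)$ controllable. Let $\Psi(x,u)$ be a real quadratic form whose Hermitian extension is nonnegative at $((i\omega-A)^{-1}Bu,u)$ for all real $\omega$ and complex $u$. Then some real symmetric $P$ satisfies $\Psi(x,u)\ge2x^\top P(Ax+Bu)$ for all $x,u$. This is the Kalman–Yakubovich–Popov lemma [17].

## 3 The Main Results

### 3.1 Structural characteristics of a family of coupled AREs

Define a symmetric matrix $\Lambda(P)$, with blocks indexed by $0,1,2$, by
$$\Lambda(P)[(x,w,v)]=2\langle Px,Ax+B_1w+B_2v\rangle+\sum_lP[C_lx+D_{l1}w+D_{l2}v].$$
Let $M=\operatorname{diag}(Q,0,I)$ and $\Xi(P)=\Lambda_{11}-\Lambda_{12}(I+\Lambda_{22})^{-1}\Lambda_{21}$. On the cone $P\succeq0$, the map $\Xi$ is nonnegative and increasing, because
$$\Xi(P)[w]=\min_v\Big\{|v|^2+\sum_lP[D_{l1}w+D_{l2}v]\Big\}.$$

For $\theta\in\mathbb R$, consider the following equations for $P$ and the block column $\mathbf K=(I;K_1;K_2)$, where subscripts on brackets select block rows:
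$$[(M+\Lambda(P))\mathbf K]_0=0,\qquad K_1=\theta[\Lambda(P)\mathbf K]_1,\qquad[(M+\Lambda(P))\mathbf K]_2=0.\tag{$E_\theta$}$$
A solution is *stabilizing* if $I+\Lambda_{22}(P)\succ0$, $\theta\,\Xi(P)\prec I$, and the feedback $w=K_1X$, $v=K_2X$ is mean-square stabilizing. Under the two sign conditions, the last two equations determine $\mathbf K$ analytically from $(\theta,P)$.

For $\theta\ne0$, $(E_\theta)$ is the ARE of the functional $\|z\|^2-\|w\|^2/\theta$. Thus $(E_1)$ is the game, while $(E_0)$ is the first subproblem in (H). For $\theta<0$ the cost is nonnegative with a positive definite control weight. We call $(E_\theta)$, $\theta\le0$, the *sign-definite subproblems*.

A *trajectory* is a solution $\xi=(X,w,v)\in L^2$ of (2) with a deterministic initial state $x$. For any two trajectories, Itô's formula gives
$$\langle\Lambda(P)\xi,\xi'\rangle_{L^2}=-\langle Px,x'\rangle.\tag{4}$$

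Let $Y_0\succeq0$ and $\mathbf K^{(0)}=(I;0;L)$ be the stabilizing solution of $(E_0)$. By (F1), trajectories are parametrized boundedly by $(x,w,v-LX)$. Let $\mathcal N$ be the space of trajectories with $x=0$ and $w=0$. On $\mathcal N$, completing the square in (4) gives $\|z\|\ge\|v-LX\|$.

Hence, for each $(x,w)$, a unique trajectory $\xi(x,w)$ minimizes $\|z\|$. It is characterized by $z\perp z(\mathcal N)$, and it is a bounded linear function of $(x,w)$. Write its output as
$$z=\mathcal Ox+\mathcal Tw,\qquad\text{and set}\qquad H=\mathcal T\mathcal T^*,\qquad g=\|\mathcal T\|.$$
We call $g$ the *optimal attenuation level*. It is at most the $L^2$ gain from $w$ to $z$ under any stabilizing feedback of the minimizer.

**Proposition 3.1.** Let $(P,\mathbf K)$ be a stabilizing solution of $(E_\theta)$.

(a) Its closed-loop trajectory from $x$ equals $\xi(x,w)$, and
$$w=\theta\mathcal T^*z,\qquad(I-\theta H)z=\mathcal Ox,\qquad Px=\mathcal O^*z.$$

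(b) If $\theta>0$, then $I-\theta\mathcal T^*\mathcal T$ is boundedly invertible.

(c) If $0<\theta<g^{-2}$, then $\Xi(P)\preceq g^2I$.

*Proof.* (a) Let $\psi=[\Lambda(P)\mathbf K]_1X$, so that $w=\theta\psi$. By $(E_\theta)$ and (4), every trajectory $\xi'$ satisfies
$$\langle z,z'\rangle=\langle Px,x'\rangle+\langle\psi,w'\rangle.$$
Taking $\xi'\in\mathcal N$ shows that the closed-loop trajectory is $\xi(x,w)$. Taking $\xi'=\xi(x',w')$ gives $\mathcal O^*z=Px$ and $\mathcal T^*z=\psi$. Therefore $z=\mathcal Ox+\theta Hz$.

(b) On trajectories starting at zero, put $e=(w-K_1X,\;v-K_2X)$. By (F1), $\xi\mapsto e$ is an isomorphism onto $L^2$. Completing the square gives
$$b(\xi,\xi'):=\langle z,z'\rangle-\theta^{-1}\langle w,w'\rangle=\langle\mathsf Re,e'\rangle,\qquad
\mathsf R=\begin{pmatrix}\Lambda_{11}-\theta^{-1}I&\Lambda_{12}\\\Lambda_{21}&I+\Lambda_{22}\end{pmatrix}.$$
Since $\mathsf R$ is invertible, $b$ is represented by an invertible operator. The space is the $b$-orthogonal topological direct sum of $\mathcal N$ and $\{\xi(0,w):w\in L^2\}$. On the second summand, $b$ is represented by $\mathcal T^*\mathcal T-\theta^{-1}I$. This operator is therefore invertible.

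(c) Fix a vector $a$ and a small $h>0$. Let $\xi$ be the trajectory from zero with
$$e=h^{-1/2}\mathbf 1_{[0,h]}\big(a,\,-(I+\Lambda_{22})^{-1}\Lambda_{21}a\big).$$
Then $\|\xi\|=O(1)$ and $\mathsf Re=h^{-1/2}\mathbf 1_{[0,h]}\big((\Xi-\theta^{-1}I)a,\,0\big)$.

Every trajectory $\xi'$ from zero satisfies $\|\mathbf 1_{[0,h]}X'\|\le C\sqrt h\,\|\xi'\|$. Consequently $\|w\|\ge|a|-O(\sqrt h)$. The trajectory $\xi'=\xi-\xi(0,w)\in\mathcal N$ has bounded norm and $e_1'=-K_1X'$, so $b(\xi,\xi')=O(\sqrt h)$. It follows that
$$(\Xi-\theta^{-1}I)[a]=b(\xi,\xi)=\|\mathcal Tw\|^2-\theta^{-1}\|w\|^2+O(\sqrt h)\le(g^2-\theta^{-1})|a|^2+O(\sqrt h).$$
Now let $h\to0$. ∎

**Proposition 3.2.** For every $\theta<g^{-2}$, the equation $(E_\theta)$ has a unique stabilizing solution, namely
$$P(\theta)=\mathcal O^*(I-\theta H)^{-1}\mathcal O\succeq0.\tag{5}$$

*Proof.* Proposition 3.1(a) shows that any stabilizing solution is given by (5). Let $\mathcal I$ be the set of $\theta<g^{-2}$ for which one exists. It contains $0$.

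After $\mathbf K$ is eliminated, the derivative of the equation with respect to $P$ is the closed-loop Lyapunov operator $Z\mapsto\mathbf K^\top\Lambda(Z)\mathbf K$. By (F1) and the implicit function theorem, $\mathcal I$ is open.

Let $\theta_j\in\mathcal I$ converge to $\theta<g^{-2}$. Then $P(\theta_j)\to P(\theta)\succeq0$. By Proposition 3.1(c) and the nonnegativity of $\Xi$,
$$\theta\,\Xi(P(\theta))\preceq\max(\theta,0)\,g^2I\prec I.$$
Hence the gains converge, and $(E_\theta)$ holds in the limit. By Proposition 3.1(a), the closed-loop trajectories from each $x$ stay bounded in $L^2$. Fatou's lemma and (F1) show that the limiting feedback is stabilizing. Thus $\mathcal I$ is also closed in the interval $(-\infty,g^{-2})$, and so equals it. ∎

**Proposition 3.3.** Starting from $Y_0$ and $\mathbf K^{(0)}$, define $Y_k$ and $\mathbf K^{(k)}=(0;K_1^{(k)};K_2^{(k)})$ for $k\ge1$ by solving, in this order,
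$$\begin{aligned}
K_1^{(k)}&=\sum_{j=0}^{k-1}[\Lambda(Y_j)\mathbf K^{(k-1-j)}]_1,\\
\mathbf K^{(0)\top}\Lambda(Y_k)\mathbf K^{(0)}&=-K_1^{(1)\top}K_1^{(k)}-\sum_{j=1}^{k-1}\mathbf K^{(0)\top}\Lambda(Y_j)\mathbf K^{(k-j)},\\
(I+\Lambda_{22}(Y_0))K_2^{(k)}&=-\Lambda_{21}(Y_0)K_1^{(k)}-\sum_{j=1}^{k}[\Lambda(Y_j)\mathbf K^{(k-j)}]_2 .
\end{aligned}\tag{6}$$
Then $Y_k=\mathcal O^*H^k\mathcal O$. In particular, $0\preceq Y_{k+1}\preceq g^2Y_k$.

*Proof.* By (F1), the recursion has a unique solution. We check that the Taylor coefficients at $\theta=0$ of the solution of $(E_\theta)$ satisfy it.

The first and third lines are the coefficients of $\theta^k$ in the last two equations of $(E_\theta)$. The second line is the coefficient of $\theta^k$ in $\mathbf K^{(0)\top}(M+\Lambda(P))\mathbf K=0$, since
$$\mathbf K^{(0)\top}(M+\Lambda(Y_0))=(0,\;K_1^{(1)\top},\;0).$$
Formula (5) identifies the coefficients of $P(\theta)$. ∎

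The middle line of (6) is a Lyapunov equation whose operator does not depend on $k$. The recursion preserves block-diagonal matrices. By analyticity, every $P(\theta)$ is block diagonal, so it is the solution pair of a coupled mean-field ARE of the original size.

### 3.2 Convergence analysis

**Theorem 3.4.** Under (H), the following are equivalent.

1. $g<1$.
2. The coupled AREs (1) have a positive semidefinite stabilizing solution.
3. $\sum_kk\|Y_k\|<\infty$ and $\Xi\big(\sum_kY_k\big)\prec I$.

In this case the solution is $P=\sum_kY_k$, the partial sums increase, and
$$0\preceq P-\sum_{j<k}Y_j\preceq g^{2k}P.\tag{7}$$
Moreover, let $\mathbf y=(Y_0;\dots;Y_{k-1})$ and $\mathbf H=(Y_{i+j}-Y_{i+j+1})_{0\le i,j<k}$. Then $G_k=\mathbf y^\top\mathbf H^\dagger\mathbf y$ increases with $k$. For every $\gamma\in(0,1)$ with $\gamma\ge g$,
$$0\preceq P-G_k\preceq\Gamma_k^{-2}P.\tag{8}$$

The equivalence of 1 and 2 is a stochastic $H_\infty$ theorem of a familiar kind; compare [16]. Condition 2 holds whenever the increasing sequence of [7] converges to a stabilizing solution. Neither sequence in the theorem requires knowledge of $g$.

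*Proof.* **Step 1.** If $g<1$, Propositions 3.2 and 3.3 give conditions 2 and 3.

**Step 2.** Assume condition 2. Given $w\in L^2$, start from zero and use the control
$$v=K_2X-(I+\Lambda_{22})^{-1}\Lambda_{21}e_1,\qquad e_1=w-K_1X.$$
Itô's formula gives
$$\mathbb E\,P[X(T)]+\mathbb E\int_0^T\big(|z|^2+(I-\Xi(P))[e_1]\big)dt=\mathbb E\int_0^T|w|^2dt.$$
Since $P\succeq0$, we get $e_1\in L^2$. The state solves the stable closed-loop equation driven by $e_1$. So we have a trajectory, and $\|w\|\le C\|e_1\|$. Therefore $\|\mathcal Tw\|^2\le\|z\|^2\le(1-c)\|w\|^2$ with $c>0$ independent of $w$. Hence $g<1$.

**Step 3.** Assume condition 3, and suppose that $\theta_0=g^{-2}\le1$. For $0<\theta<\theta_0$, we have $\theta\,\Xi(P(\theta))\preceq\Xi(\sum_kY_k)\prec I$. By Proposition 3.1(a), the closed-loop input satisfies
$$\|w\|^2=\theta^2P'(\theta)[x]\le\sum_kkY_k[x].$$
The series for $P(\theta)$ converges at $\theta_0$, so the limiting argument of Proposition 3.2 gives a stabilizing solution there. Proposition 3.1(b) then contradicts $g^2\in\operatorname{Spec}(\mathcal T^*\mathcal T)$. Hence $g<1$.

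**Step 4.** The difference in (7) is $\mathcal O^*H^k(I-H)^{-1}\mathcal O$, and $0\le H\le g^2I$. This proves (7).

For (8), put $y_*=(I-H)^{-1}\mathcal Ox$. By Proposition 3.3, $G_k[x]$ is the maximum of
$$2\langle\mathcal Ox,y\rangle-\langle(I-H)y,y\rangle=P[x]-\langle(I-H)(y-y_*),y-y_*\rangle$$
over all $y=\sum_{j<k}H^j\mathcal Ox_j$. These spaces increase with $k$. The $k$th contains $y=(I-\pi_k(H))y_*$, and this choice gives (8). ∎

**Theorem 3.5.** Fix $\gamma\in(0,1)$ and $k\ge1$. Consider all games, of all dimensions, that satisfy (H) and $g\le\gamma$.

(a) For distinct $\theta_1,\dots,\theta_k<0$, define numbers $a_j$ by the partial fraction expansion
$$\sum_{j=1}^k\frac{a_j}{1-\theta_jt}=\frac1{1-t}\Big(1-\pi_k(t)\prod_{j=1}^k\frac{1-\theta_j}{1-\theta_jt}\Big).\tag{9}$$
For every such game, $\sum_ja_jP(\theta_j)$ approximates the stabilizing solution with relative error at most $\Gamma_k^{-1}\prod_j(1+|\theta_j|)$. For $\theta_j=-j/(k^2+k)$, this is at most
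$$2/\Gamma_k\le4e^{-2k\sqrt{1-\gamma^2}}.$$

(b) Every fixed rule $\sum_{j\le k}a_jP(\theta_j)$ with $\theta_j\le0$ has relative error at least $1/\Gamma_k$ on some such game with $n=1$. Hence the infimum of the worst-case errors of these rules is exactly $1/\Gamma_k$.

(c) Suppose that a deterministic procedure sees only the optimal costs of $k$ sign-definite subproblems from one initial state. It may choose the $\theta_j\le0$ adaptively and combine the costs arbitrarily. Then its worst-case relative error for the value of the game is at least $1/((k+1)\Gamma_k)$.

*Proof.* For any rule, put
$$\epsilon(t)=1-(1-t)\sum_j\frac{a_j}{1-\theta_jt}.$$
By (5), $P-\sum_ja_jP(\theta_j)=\mathcal O^*\epsilon(H)(I-H)^{-1}\mathcal O$.

(a) The right side of (9) is a polynomial of degree less than $k$ divided by $\prod_j(1-\theta_jt)$, so the expansion exists. It gives
$$\epsilon(t)=\pi_k(t)\prod_j\frac{1-\theta_j}{1-\theta_jt}.$$
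On $[0,\gamma^2]$ this has modulus at most $\Gamma_k^{-1}\prod_j(1+|\theta_j|)$. For the stated nodes, the product is at most $e^{1/2}<2$.

(b) In the notation of Section 2.2, take
$$A=\hat A=-\tfrac12,\quad Q=1,\quad R=\hat R=\operatorname{diag}(-1,1),\quad\hat C_1=c,\quad\hat D_1=(\sqrt t,0),$$
with all other coefficients zero. This game satisfies (H) and has $g^2=t$. The solution pair of $(E_\theta)$ is
$$P(\theta)=1,\qquad\hat P(\theta)=\frac{c^2}{1-\theta t}.\tag{10}$$
For $c=1$, the relative error of the rule is therefore at least $|\epsilon(t)|$.

Write $\epsilon(t)=\pi(t)\prod_j\frac{1-\theta_j}{1-\theta_jt}$, where $\deg\pi\le k$ and $\pi(1)=1$. The product is at least $1$ on $[0,1]$. Let $t_0,\dots,t_k$ be the extremal points of $\pi_k$ in $[0,\gamma^2]$. Lagrange interpolation at these points gives $1=\pi(1)\le\Gamma_k\max_i|\pi(t_i)|$. Thus
$$\max_i|\epsilon(t_i)|\ge1/\Gamma_k.\tag{11}$$
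Letting the nodes in (a) tend to zero shows that this bound is the infimum.

(c) Take the direct sum of the games (10) with $t=t_i$ and $c^2=m_i(1-t_i)$, where $m_i\ge0$. Start from the deterministic state $(1,\dots,1)$. The observed costs are $\sum_im_i(1-t_i)/(1-\theta t_i)$, and the value of the game is $\sum_im_i$.

Run the procedure with $m_i=1/(k+1)$, and let $\theta_1,\dots,\theta_k$ be its queries. By (11) and linear duality, there is a vector $\nu$ such that
$$\sum_i|\nu_i|=1,\qquad\sum_i\nu_i\ge\frac1{\Gamma_k},\qquad\sum_i\nu_i\frac{1-t_i}{1-\theta_jt_i}=0\quad(1\le j\le k).$$
The two games with $m_i=(1\pm\nu_i)/(k+1)$ produce the same queries and answers. Their values are $1\pm\sum_i\nu_i/(k+1)$. Any common estimate has relative error at least $\sum_i\nu_i/(k+1)$ for one of them. ∎

These bounds concern the solution matrices. The gains converge at the same rates, but with constants that depend on the data. The coefficients in (9) can be large and $\mathbf H$ can be ill-conditioned, so we make no claim about rounding errors.

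### 3.3 Comparison with the nested sequence

Without noise or mean-field terms, both components of the iteration in [7] reduce to (3). In this subsection the inputs are scalar, with $B_i=b_i$. We assume that $A$ is Hurwitz and $\|Q^{1/2}(s-A)^{-1}b_1\|_\infty<1$. Then (H) holds, and the control $v=0$ shows that $g<1$. So Theorem 3.4 and (F2) apply.

Put $\Delta_k=P-P_k$, and introduce the Hurwitz matrices
$$A_*=A+(b_1b_1^\top-b_2b_2^\top)P,\qquad\bar A_k=A_k-b_2b_2^\top Z_k.$$
With $e=(w-b_1^\top PX,\;v+b_2^\top PX)$, the dynamics read $\dot X=A_*X+b_1e_1+b_2e_2$. Define the linear forms
$$p_k=e_1+b_1^\top\Delta_kX,\qquad q_k=e_2-b_2^\top\Delta_kX.$$
Complete the square with $P$ and with $P_{k+1}$, and use $\mathcal G(P_{k+1})[X]=(p_k-p_{k+1})^2$. Subtracting the two identities gives
$$2X^\top\Delta_{k+1}\dot X=e_2^2-e_1^2-q_{k+1}^2-p_k^2+2p_kp_{k+1}.\tag{12}$$

A *motion of exponent* $s$ is a complex pair $(X,e)$ with $\dot X=sX$. The symmetric bilinear form of the right side of (12) vanishes on any two motions with opposite exponents. We call this *pairing* the motions.

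Let $m_\pm(s)$ be the motions with $e=(1,\pm1)$. Define the rational functions
$$U_k=p_k(m_+),\qquad V_k=p_k(m_-),\qquad E_k=q_k(m_+),\qquad F_k=-q_k(m_-),$$
and write $f^\sim(s)=f(-s)$. On motions of exponent $s$, the map $e\mapsto(p_k,q_{k+1})$ has determinant
$$c(s):=\tfrac12(U_kF_{k+1}+V_kE_{k+1})=\frac{\det(s-\bar A_k)}{\det(s-A_*)}.$$
So $c$ has no zeros or poles in $\operatorname{Re}s\ge0$, and it is positive on $[0,\infty)$.

The motion $m=V_km_+-U_km_-$ has $p_k=0$ and $q_{k+1}=2c$. Pairing $m(-s)$ with $m(s)$ and with $m_+(s)$ gives
$$2cc^\sim=U_k^\sim V_k+V_k^\sim U_k,\qquad\frac{E_{k+1}}{U_k}=\frac{(U_k/c)^\sim}{U_k}+\Big(\frac{p_{k+1}(m)}{2c}\Big)^{\sim}.\tag{13}$$
Let $c_k=c(0)=\sqrt{U_k(0)V_k(0)}$, $\eta=E_{k+1}(0)/U_k(0)$ and $\zeta=F_{k+1}(0)/V_k(0)$. The definition of $c$, and pairing each of $m_\pm(0)$ with itself, give
$$\eta+\zeta=\frac2{c_k},\qquad U_{k+1}(0)=U_k(0)\frac{1+\eta^2}2,\qquad V_{k+1}(0)=V_k(0)\frac{1+\zeta^2}2.\tag{14}$$

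**Lemma 3.6.** Suppose that $A_*$ is diagonal, $c_0\ge1$, and
$$(Pb_1)_i(b_1+b_2)_i\ge0\ge(Pb_1)_i(b_1-b_2)_i\quad\text{for all }i.\tag{15}$$
Then $\prod_{j=1}^k(1-c_j^{-2})>1/8$ for all $k\le\sqrt{U_0(0)}/4$.

*Proof.* **Step 1. The signs persist.** Let $h$ be a coordinate vector, with $A_*h=-\lambda h$. Pair the motion $(h,0)$ with the motion of exponent $\lambda$ that has $p_k=1$ and $q_{k+1}=0$. The state of the latter is $X=(\lambda-\bar A_k)^{-1}b_1$. We obtain
$$b_1^\top\Delta_{k+1}h=(b_1^\top Z_kX)\,b_1^\top\Delta_kh.$$
By (3), $\bar A_k^\top Z_k+Z_k\bar A_k\preceq0$, so $b_1^\top Z_kX=X^\top(\lambda-\bar A_k)^\top Z_kX\ge0$. Hence, for every $k$,
$$U_k=1+\sum_i\frac{\alpha_i}{s+\lambda_i},\qquad V_k=1-\sum_i\frac{\alpha_i'}{s+\lambda_i},\qquad\alpha_i,\alpha_i'\ge0.$$

**Step 2. A bound on $\eta$.** Write $U=U_k$ and $V=V_k$. The zeros $-r$ of $U$ are negative and simple, with $U'(-r)<0$. The function $E_{k+1}/U$ has no poles in $\operatorname{Re}s\ge0$. Taking principal parts in (13) gives
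$$\frac{E_{k+1}(s)}{U(s)}=1+\sum_r\frac{U(r)}{c(r)\,U'(-r)}\cdot\frac1{s+r}.\tag{16}$$
Let $f$ be the rational function with $2ff^\sim=U+U^\sim$ and $f(\infty)=1$ that has no zeros or poles in $\operatorname{Re}s\ge0$. Since $2f/U=(U/f)^\sim/U+1/f^\sim$, the function $2f/U-1$ has the expansion (16) with $f$ in place of $c$.

On the imaginary axis, $\operatorname{Re}U\ge1\ge\operatorname{Re}V$ and $\operatorname{Im}U\operatorname{Im}V\le0$. Therefore
$$|c|^2=\operatorname{Re}(\bar UV)\le\operatorname{Re}U=|f|^2.$$
The maximum principle gives $0<c(r)\le f(r)$. Comparing the two expansions at $s=0$ yields $\eta\le2/\sqrt{U_k(0)}-1$.

**Step 3. Growth of $c_k$.** Put $\ell_k=\sqrt{U_k(0)}$ and $t=(1-\eta)/2\ge1-1/\ell_k\ge0$. By (14),
$$\ell_{k+1}\ge t\ell_k\ge\ell_k-1,\qquad c_{k+1}\ge c_k\,\frac{1-\eta}2\,\frac{1+\zeta}2=c_kt^2+t.$$
Let $y_k=\ell_0-k$. While $y_{k+1}>0$, we have $t\ge y_{k+1}/y_k$, and so $c_k/y_k^2-1/y_k$ is nondecreasing. For $k\le\ell_0/4$ this gives
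$$c_k\ge(y_k/\ell_0)^2+k\,y_k/\ell_0\ge\tfrac9{16}+\tfrac34k.$$
In this range, $c_1\ge21/16$ and $c_k\ge1+k/2$ for $k\ge2$. The product is therefore at least
$$\frac{185}{441}\prod_{k\ge2}\frac{k(k+4)}{(k+2)^2}=\frac{185}{441}\cdot\frac3{10}>\frac18.\qquad∎$$

**Lemma 3.7.** Suppose that $c_0>1$. Keep the cost, and add one state $X_0$ through
$$\dot X=AX+b_1(w+X_0)+b_2v,\qquad\dot X_0=-\beta X_0,\qquad\beta>0.$$
As $\beta\to0$, the relative error of the $k$th nested iterate in the new diagonal entry tends to $\prod_{j<k}(1-c_j^{-2})$.

*Proof.* The enlarged game is stable and has the same transfer function, so (F2) applies. By triangularity, its iterates have the form
$$\begin{pmatrix}P_k&h_k\\h_k^\top&d_k/(2\beta)\end{pmatrix}.$$
The vector $h_{k+1}$ solves a linear equation with matrix $\bar A_k^\top-\beta I$ and right side affine in $h_k$. The number $d_{k+1}$ is a polynomial in $h_k,h_{k+1}$. Thus all these quantities have limits as $\beta\to0$. The same holds for the entries $h,d$ of the solution, with $A_*$ in place of $\bar A_k$. We pass to these limits.

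On the plane $\{X_0=1,\ \dot X=0\}$, the left side of (12) becomes $d_{k+1}-d$. Use the coordinates $e=(\alpha_++\alpha_-,\alpha_+-\alpha_-)$ on this plane. For some constants $x_k$ and $y$,
$$p_k=x_k+U_k(0)\alpha_++V_k(0)\alpha_-,\qquad q_{k+1}=y+E_{k+1}(0)\alpha_+-F_{k+1}(0)\alpha_-.$$
The linear terms of (12), together with (14), give
$$x_{k+1}-y\eta=x_k\frac{1-\eta^2}2,\qquad x_{k+1}+y\zeta=x_k\frac{1-\zeta^2}2.$$
Hence $y=x_k(\eta-\zeta)/2$ and $x_{k+1}=x_k(1-\eta\zeta)/2$. The constant term then gives $d-d_{k+1}=x_k^2/c_k^2$. By (14), $c_{k+1}^2=1+c_k^2(1-\eta\zeta)^2/4$. Therefore
$$d-d_{k+2}=(d-d_{k+1})(1-c_{k+1}^{-2}).$$

It remains to find $d$ and $x_0$. On the plane, the running cost is $d+e_2^2-e_1^2$. So $d$ is its stationary value, and $x_0$ is the value of $w=p_0$ at the stationary point.

On the other hand, $(X,w+1,v)$ corresponds to a motion $a_+m_+(0)+a_-m_-(0)$ of the original game. In these coordinates $w+1=U_0(0)a_++V_0(0)a_-$, and the running cost is $-4a_+a_-+2(w+1)-1$. Its stationary point gives $d=x_0=c_0^2-1$. Thus $d-d_1=d(1-c_0^{-2})$, and the claim follows. ∎

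**Theorem 3.8.** For every $\gamma\in(0,1)$ and $N\ge1$, there is a game of dimension $n=2N+4$ with the following properties. It has scalar inputs, no noise and no mean-field terms. The matrix $A$ is Hurwitz, $Q\succeq0$, and $g<\gamma$. The nested iterate $P_k$ has relative error greater than $\gamma^2/10$ for all
$$k\le\frac14\Big(\frac{1+\gamma}{1-\gamma}\Big)^{N/4}.$$

*Proof.* **Step 1. Transfer functions.** For $\gamma_0<\gamma$, put
$$\mu=\sqrt{\frac{1+\gamma_0}{1-\gamma_0}},\qquad\kappa=\frac1{1-\gamma_0^2}=\Big(\frac{\mu+\mu^{-1}}2\Big)^2.$$
Choose $\gamma_0$ so close to $\gamma$ that $\gamma_0^2/8>\gamma^2/10$ and $\kappa\mu^N\ge\big(\frac{1+\gamma}{1-\gamma}\big)^{N/2}$. We will take $\tau\in(0,1/\kappa)$ small, and then $\varepsilon>0$ much smaller. Define
$$\tilde U=\frac{s+\kappa\varepsilon^{N+1}}{s+\varepsilon^{N+1}}\prod_{j=1}^N\frac{s+\mu\varepsilon^j}{s+\varepsilon^j},\qquad
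\tilde V=\prod_{j=1}^N\frac{s+\varepsilon^j/\mu}{s+\varepsilon^j},\qquad\varphi=\frac1{\tilde U^\sim\tilde V}.$$
The factors of $\varphi$ are
$$\frac{\varepsilon^{N+1}-s}{\kappa\varepsilon^{N+1}-s}\qquad\text{and}\qquad\Big(1+(\mu-\mu^{-1})\frac{\varepsilon^js}{\varepsilon^{2j}-s^2}\Big)^{-1}.$$
On the imaginary axis, each lies in the compact set
$$\mathcal K=\{y\in\mathbb C:\ |y|^2\le\operatorname{Re}y,\ \operatorname{Re}y\ge1/\kappa\}.$$
At each frequency, all factors but at most one are $1+O(\sqrt\varepsilon)$. So the distance from $\varphi(i\omega)$ to $\mathcal K$ tends to zero uniformly as $\varepsilon\to0$.

Write $\varphi=1+\sigma/s+O(s^{-2})$ at infinity, where $\sigma=O(\varepsilon)$. Uniformly on the imaginary axis,
$$s^2(\varphi-1)-\sigma s=O(\varepsilon^2).\tag{17}$$
For $|s|\le2(\mu+\kappa)\varepsilon$ this follows from the boundedness of $\varphi$. For larger $|s|$ it follows from the expansion in $1/s$.

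With $\rho=\tau^2-\tau^3-2\sigma$, prescribe
$$U_0=\frac{s+1+\tau^3}{s+1}\tilde U,\qquad E_0=\frac{s+\rho}{s+1}\tilde U,\qquad V_0=\tilde V,\qquad F_0=\frac{s+\tau^2}{s+1}\tilde V.$$

**Step 2. Realization as a game.** Take
$$A_*=-\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{N+1};\,1,\varepsilon,\dots,\varepsilon^N),\qquad b_1+b_2=(\mathbf 1;0),\qquad b_1-b_2=(0;\mathbf 1).$$
This system has dimension $2N+3$ and is controllable. Partial fractions give rows $k_1,k_2$ such that $w=e_1+k_1X$ and $v=e_2+k_2X$ take the values $(U_0,E_0)$ on $m_+$ and $(V_0,-F_0)$ on $m_-$.

Consider $\Psi=w^2-v^2-e_1^2+e_2^2$. For $s=i\omega$, its Hermitian matrix in the basis $m_+/\tilde U,\ m_-/\tilde V$ is $(1+\omega^2)^{-1}$ times
$$\begin{pmatrix}(1+\tau^3)^2-\rho^2&\ 1+\tau^3+\rho\tau^2-2\varphi+2\{s^2(\varphi-1)-\sigma s\}\\ *&1-\tau^4\end{pmatrix}.$$
By (17), as $\varepsilon\to0$ the determinant of this matrix equals
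$$4(1+\tau^3+\rho\tau^2)\operatorname{Re}\varphi-4|\varphi|^2-\big((1+\tau^3)\tau^2+\rho\big)^2+o(1).$$
By Step 1, this is at least $4\tau^3/\kappa-4\tau^4-o(1)>0$, uniformly in $\omega$.

So (F3) gives a symmetric $P$ with $\Psi-2X^\top P\dot X\ge0$. This form has no term quadratic in $e$, and hence no mixed term either. It follows that $k_1=b_1^\top P$, $k_2=-b_2^\top P$, and the form equals $Q[X]$ for some $Q\succeq0$. With $A=A_*-b_1k_1-b_2k_2$, this says that $\mathcal G(P)=0$ with closed-loop matrix $A_*$.

**Step 3. The attenuation level.** Put $\chi=(s+\rho)/(s+\tau^2)$ and $\chi_1=(s+1+\tau^3)/(s+1)$. Both are $1+O(\tau)$ in $\operatorname{Re}s\ge0$. Since
$$\frac{\det(s-A)}{\det(s-A_*)}=\frac{U_0F_0+V_0E_0}2=\tilde U\tilde V\,\frac{s+\tau^2}{s+1}\cdot\frac{\chi_1+\chi}2,$$
the matrix $A$ is Hurwitz. The motion $F_0m_++E_0m_-$ has $v=0$. Evaluating $\Psi$ on it gives
$$1-|Q^{1/2}(i\omega-A)^{-1}b_1|^2=\frac{4\operatorname{Re}(\chi\varphi)}{|\chi_1+\chi|^2}\ge\frac1\kappa-O(\tau)-o(1).$$
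Hence $g\le\|Q^{1/2}(s-A)^{-1}b_1\|_\infty<\gamma$ when $\tau$ and $\varepsilon$ are small.

**Step 4. The iteration count.** The zeros and poles of $U_0$ interlace, with a pole nearest the origin. Those of $V_0$ interlace, with a zero nearest the origin. So the residues of $U_0$ are positive and those of $V_0$ are negative, which is (15). Also $U_0(0)\ge\kappa\mu^N$ and $c_0^2\ge\kappa$, so that $1-c_0^{-2}\ge\gamma_0^2$.

Add the state of Lemma 3.7. By Lemma 3.6, for each $k$ in the stated range, the limiting relative error is at least $\gamma_0^2/8>\gamma^2/10$. The range is finite, so one sufficiently small $\beta$ works for all these $k$. ∎

## 4 Numerical Example

Take the scalar mean-field game with
$$A=\hat A=-1,\quad B=\hat B=(1,1),\quad\hat C_1=1,\quad Q=3,\quad\hat Q=2,\quad R=\hat R=\operatorname{diag}(-1,1),$$
and all other coefficients zero. The family $(E_\theta)$ is
$$-2P+3+(\theta-1)P^2=0,\qquad-2\hat P+2+P+(\theta-1)\hat P^2=0,$$
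and the game has the solution $(P,\hat P)=(1.5,\,1.75)$. Recursion (6) gives the following values.

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $Y_k$ | $1$ | $1/4$ | $7/64$ | $29/512$ |
| $\hat Y_k$ | $1$ | $5/16$ | $163/1024$ | $3057/32768$ |

These four terms sum to approximately $(1.416,\,1.565)$. From the same terms, Theorem 3.4 gives the better lower bound $G_2\approx(1.481,\,1.707)$.

To compare the worst cases, take $\gamma=1/2$, so that $\Gamma_6=T_6(7)=3650401$. By Theorem 3.5, six independent subproblems give relative error below $5.5\times10^{-7}$ for every game satisfying (H) with $g\le1/2$. By Theorem 3.8 with $N=100$, this class contains a game of dimension $204$ on which the nested iteration still has relative error above $0.025$ after $2\times10^{11}$ subproblems.
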